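\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand\e{\epsilon}
\newcommand\lam{\lambda}
\newcommand\Ex{\mathbb{E}}
\newcommand\mN{\mathcal{N}}
\def\t{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{A Time--Sample Tradeoff for Sparse Regression on the Null Space of the Precision-Matrix Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLS-GLE estimator of Yang, Xia and Yang adds to the Lasso the signed Laplacian of an estimated precision matrix, but its error bound still depends on a restricted eigenvalue. We study the cost of removing this dependence for signals in the null space of the true Laplacian. Consider $p$ Gaussian predictors, sparsity $q$ and an unknown precision graph of maximal degree $d$, where $3\le d\le q$ and $p\ge q^5$. We prove that estimators making $p^\ell$ statistical queries, and polynomial estimators of degree $\ell\log p$, have at least constant worst-case prediction error when $\ell\log p\le n\le c\,qd\log p/\ell$. Conversely, if $\ell\le\min(d,\sqrt q)$ and $\log p\ge q^2\ell/d$, an estimator that solves at most $(2p)^\ell$ convex programs attains the rate $\sigma^2q\log p/n$, with no eigenvalue condition, once $n\ge Cqd\log p/\ell$. For polynomial time, the two bounds meet at order $qd\log p$ whenever $\log p\ge(q/d)\log q$. If the signs in the Laplacian are reversed, the Lasso attains the same rate from order $q\log p$ observations.
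\end{abstract}

\section{Introduction}
In a linear model with $p$ predictors and $q$ nonzero coefficients, best subset selection has prediction error of order $\sigma^2q\log p/n$ however the predictors are correlated \citep{rwy}. The corresponding bound for the Lasso involves a restricted eigenvalue \citep{brt}. Laplacian penalties were introduced in part to cope with correlation \citep{ll,hmlz,hv}. \citet{yxy} proposed to build the Laplacian from the Graphical Lasso (Glasso) estimate of the precision matrix, and called the procedure SLS-GLE. Their bound on the squared $l_2$ error has order $\sigma^2q\log p/(K_1^2n)$, where $K_1$ is the restricted eigenvalue. The graph therefore brings no gain over the Lasso in their theory.

We ask how far this can be improved in the case most favourable to the penalty, where the regression vector lies in the null space of the true Laplacian. We call such a vector \emph{aligned}. The goal is the best subset rate with no condition on eigenvalues. On well-behaved designs with maximal degree $d$, the Glasso works from order $d^2\log p$ observations \citep{rwry} and the Lasso from order $q\log p$. One might hope that the sum of the two suffices.

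Earlier lower bounds are consistent with this hope. \citet{kkmr24} and \citet{bdt} used a negatively spiked covariance matrix to give evidence that efficient algorithms need about $q^2$ observations. Their precision graph is a clique, so under a degree bound their construction yields about $d^2$. Earlier algorithms that avoid eigenvalue conditions use other structure, such as walk-summability \citep{kkmm}, known dependence of small treewidth \citep{kkmr21}, or a small number of latent factors or outlying eigenvalues \citep{kkmr24}. \citet{brgz} cluster the predictors by canonical correlation and apply the group Lasso, with guarantees under incoherence conditions on the clusters.

We show that the governing quantity is the product $qd$, the order of the number of edges that the support can carry. Our contributions are the following.
\begin{itemize}
\item[(1)] For $p\ge q^5$, we construct aligned models of degree $d$ on which $p^\ell$ statistical queries, or polynomials of degree $\ell\log p$, need $n\gtrsim qd\log p/\ell$. At $d=\sqrt q$ and fixed $\ell$, this raises the bound from about $q$ to $q^{3/2}\log p$.
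\item[(2)] If the support carries $E$ edges, we attain the best subset rate in polynomial time from $n\gtrsim(q+E)\log p+q^2\log q$ observations. Nothing is assumed about eigenvalues, incoherence or edge strengths.
\item[(3)] By guessing at most $\ell\le\sqrt q$ predictors, we attain it from $n\gtrsim(q+E/\ell)\log p+q^3$ observations. When $\log p\ge q^2\ell/d$ and $\ell\le d$, this matches (1) up to an absolute constant, jointly in $q$, $d$, $p$ and $\ell$.
\item[(4)] The obstruction depends on the sign convention of SLS-GLE. With the opposite convention, the Lasso attains the best subset rate from order $q\log p$ observations.
\end{itemize}
The lower bounds are unconditional within the two models of computation. For arbitrary algorithms they are evidence only.

Section 2 describes the model and the estimator. Section 3 compares it with SLS-GLE and the Lasso. Section 4 states the main theorems, Section 5 applies them to two families of graphs, and Section 6 concludes. The proofs are in the Appendix.

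\section{Method}
Let $y=X\beta+\e$. The $n$ rows of $X$ are independent $\mN_p(0,\Sigma)$ vectors, and $\Sigma$ is an unknown positive definite matrix with unit diagonal. The errors are i.i.d.\ centered Gaussian, independent of $X$, with standard deviation at most a known $\sigma>0$. The graph of $\Theta=(\theta_{jk})=\Sigma^{-1}$ joins $j\ne k$ when $\theta_{jk}\ne0$. The Laplacian $\Gamma$ of \citet{yxy} is given by
\[
\beta^\t\Gamma\beta=\sum_{j<k}|\theta_{jk}|\{\beta_j-\sign(\theta_{jk})\beta_k\}^2 .
\]
Thus $\beta$ is aligned when $\beta_j=\sign(\theta_{jk})\beta_k$ on every edge. In particular, no edge leaves its support.

Write $\|u\|_\Sigma^2=u^\t\Sigma u$ and $\|u\|_n=\|Xu\|_2/\sqrt n$. The prediction error is $\|\hat\beta-\beta\|_\Sigma^2$. The vector $u_B$ agrees with $u$ on $B$ and vanishes elsewhere, and $\|\cdot\|$ is the operator norm. Throughout, $L=\log p$, $p\ge3$, $2\le q\le p$, and $c,C$ denote positive absolute constants.

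Let $P_A$ be the projection onto the span of the columns of $X$ indexed by $A$. For disjoint $A$ and $B$, $\tr(P_AP_B)$ is the sum of their squared sample canonical correlations. Call $A$ and $B$ \emph{linked} if
\[
n\tr(P_AP_B)>50(|A||B|+L).
\]
We use two operations on a partition of $\{1,\dots,p\}$ into blocks.
\begin{description}
\item[Merge.] While there are linked blocks with $|A|+|B|\le q$, unite the first such pair. Pairs are ordered lexicographically by their least elements.
\item[Seed$(K)$.] Let $U$ be the union of the blocks that meet $K$. Unite $U$ and all blocks linked to $U$ into one block, unless this block would have more than $q$ elements. Then apply Merge.
\end{description}
The estimator takes $q$, $\sigma$ and an integer $\ell\ge0$ as input. It uses a second, independent sample of size $n$ for validation.

\begin{center}\textbf{Seeded Cluster Group Lasso}\end{center}
\noindent Step 1 (Partitions). Consider every sequence $K_1,\dots,K_t$, $t\ge0$, of nonempty sets of predictors with $\sum_i|K_i|\le\ell$. Starting from singletons, apply Merge, Seed$(K_1)$, \dots, Seed$(K_t)$.

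\medskip\noindent Step 2 (Fitting). For each resulting partition $\mathcal P$, minimize
\begin{equation}\label{eq:gl}
\frac1{2n}\|y-Xb\|_2^2+\lam J(b),\qquad J(b)=\sum_{B\in\mathcal P}\sqrt{|B|}\,\|b_B\|_n,\quad \lam=8\sigma\sqrt{L/n}.
\end{equation}

\noindent Step 3 (Selection). Return the fit with the smallest residual sum of squares on the second sample.

\medskip
There are at most $(2p)^\ell$ sequences. Each needs polynomially many matrix operations and one convex program. For $\ell=0$ the method is a variant of that of \citet{brgz}, and what is new is its analysis. Enumerating seeds is a known device for planted cliques and sparse principal components \citep{aks,hsv,dkwb}. Here there is no planted spike to aim at, and the main task is to prove that good seeds exist for an arbitrary covariance matrix on the support.

\section{Comparisons with Other Methods}
\subsection{Comparison with SLS-GLE}
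SLS-GLE computes the Glasso with penalty $\lam_0$, forms its Laplacian $\hat\Gamma$, and minimizes $\frac12\|y-Xb\|_2^2+\lam_1\|b\|_1+\frac{\lam_2}2b^\t\hat\Gamma b$. With the usual size of $\lam_0$, it has no eigenvalue-free guarantee even for a graph with one edge. The example is of a kind well known for the Lasso \citep{kkmr21}.

\begin{prop}\label{prop:sls}
Let $CL\le n\le p/5$ and $\kappa=1/(150n)$. Let $\Sigma$ equal the identity except that $\Sigma_{12}=\Sigma_{21}=-(1-\kappa)$, and let $\beta=(2\kappa)^{-1/2}(1,1,0,\dots,0)^\t$. Then $\beta$ is aligned and $\|\beta\|_\Sigma=1$. With probability at least $1-1/p$, SLS-GLE has prediction error at least $1/4$ for all $\lam_0\ge C\sqrt{L/n}$, $\lam_1>0$ and $\lam_2\ge0$.
\end{prop}

\subsection{Comparison with the Opposite Sign}
The partial correlation of two predictors has the sign of $-\theta_{jk}$. If the Laplacian is built with this sign instead, signals in its null space present no computational difficulty.

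\begin{prop}\label{prop:sign}
Suppose $\|\beta\|_0\le q$, $\beta_j=-\sign(\theta_{jk})\beta_k$ on every edge, and $n\ge CqL$. Let $\hat\beta$ be the Lasso with standardized columns, that is, \eqref{eq:gl} with singleton blocks. Then $\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2qL/n$ with probability at least $1-1/p$.
\end{prop}

\section{Theoretical Results}
We use two standard models of algorithms with running time about $p^\ell$.

An \emph{$\ell$-query estimator} is a possibly randomized algorithm that asks at most $p^\ell$ adaptive queries \citep{fgrvx}. A query is a function of one observation with values in $[0,1]$. If its mean is $m$, the answer may be any number within $\max\{1/\nu,\sqrt{m(1-m)/\nu}\}$ of $m$, where $\nu=n/(\ell L)$. By Bernstein's inequality, this is the order of accuracy that $n$ observations give for $p^\ell$ fixed queries simultaneously.

An \emph{$\ell$-polynomial estimator} has coordinates that are polynomials of degree at most $\ell L$ in the entries of $(X,y)$; see \citet{kwb} and \citet{sw}. Neither kind of estimator has to be sparse.

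\begin{assumption}\label{as:H}
The graph $H$ has at most $q$ vertices. They can be partitioned into $r$ paths, each with an odd number of vertices, so that any two paths are joined by an edge whose ends both occupy odd positions in their paths.
\end{assumption}

\begin{assumption}\label{as:S}
The support of $\beta$ lies in a set $S$ with $|S|\le q$ that spans at most $E$ edges, and $\sum_{j\in S,\,k\notin S}|\theta_{jk}|\le\frac12\sqrt{L/n}$.
\end{assumption}

Assumption~\ref{as:H} asks for a particular kind of odd clique minor and is used for the lower bound. Assumption~\ref{as:S} is used for the upper bound. When $S$ is the support, its last condition holds for every aligned $\beta$, and more generally whenever $\beta^\t\Gamma\beta\le\frac12\sqrt{L/n}\,\min_{j\in S}\beta_j^2$.

\begin{thm}\label{thm:lower}
Suppose Assumption~\ref{as:H} holds, $p\ge q^5$, $\ell\ge1$ is an integer, and
\[
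\ell L\le n\le\frac{r^2L}{1000\,\ell}.
\]
There is a finite family of aligned models with noise variance at most one, consisting of a null model and alternatives, with the following properties. In the null model, $\beta=0$ and the graph is a disjoint union of paths. In each alternative, the graph is a disjoint union of paths and one copy of $H$, and $\beta$ equals $1/2$ on this copy and zero elsewhere.
\begin{itemize}
\item[(a)] For every $\ell$-query estimator, there are a model in the family and valid answers for which the prediction error is at least $1/10$ with probability at least $1/3$.
\item[(b)] Every $\ell$-polynomial estimator has expected prediction error at least $1/10$ under some model in the family.
\item[(c)] The likelihood ratio of the uniform mixture of alternatives to the null, projected onto polynomials of degree at most $\ell L$, has squared norm at most $1+3p^{-1/4}$.
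\end{itemize}
\end{thm}

The proof also shows that any estimator with error below $1/10$ distinguishes the null from the alternatives, by thresholding a fixed quadratic form of its output. Part (c) is thus the usual low-degree evidence against general algorithms.

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{as:S} holds, and either
\begin{itemize}
\item[(a)] $\ell=0$ and $n\ge C\{(q+E)L+q^2\log q\}$, or
\item[(b)] $1\le\ell\le\sqrt q$ and $n\ge C\{(q+E/\ell)L+q^3\}$.
\end{itemize}
Then, with probability at least $1-1/p$, the Seeded Cluster Group Lasso satisfies
\[
\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2\,\frac{q\log p}{n}.
\]
\end{thm}

The graph outside $S$ is unrestricted. If $\Sigma\succeq\kappa I$, the squared $l_2$ error is at most $C\sigma^2qL/(\kappa n)$. This has one power of the eigenvalue, whereas Theorem 1 of \citet{yxy} has two powers of the restricted eigenvalue.

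\section{Examples}
\noindent\textbf{Example 1 (bounded degree).} Let $3\le d\le q$, $q\ge16$ and $r=\lfloor\sqrt{q(d-2)}/2\rfloor$, so that $r^2\ge qd/48$. Take $r$ paths with $2h-1$ vertices each, where $h=\lceil(r-1)/(d-2)\rceil$. Join every two paths by an edge, placing at most $d-2$ of these edges at each of the $h$ odd positions of a path. The maximal degree is at most $d$, and the number of vertices is at most $2r^2/(d-2)+r\le q$. Since $E\le qd/2$ in any graph of maximal degree $d$, the two theorems give the following.

\begin{cor}\label{cor}
Let $3\le d\le q$ and $p\ge q^5$. Consider all aligned models with $\|\beta\|_0\le q$, maximal degree at most $d$ and noise variance at most one.
\begin{itemize}
\item[(a)] If $\ell\ge1$ and $\ell L\le n\le c\,qdL/\ell$, every $\ell$-query or $\ell$-polynomial estimator has worst-case prediction error at least $1/10$, in the sense of Theorem~\ref{thm:lower}.
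\item[(b)] If $1\le\ell\le\min(d,\sqrt q)$, $L\ge q^2\ell/d$ and $n\ge CqdL/\ell$, the estimator of Section 2 has error at most $CqL/n$ with probability at least $1-1/p$.
\item[(c)] If $L\ge(q/d)\log q$ and $n\ge CqdL$, the same bound holds for its polynomial-time version $\ell=0$.
\end{itemize}
\end{cor}

\citet{yxy} allow $q\asymp n^{c_1}$ and $\log p\asymp n^{c_3}$ with $c_1+c_3<1$. If $d\asymp n^{c_4}$ with $0<c_4\le c_1<c_3+c_4$, parts (a) and (c) place the transition on the line $c_1+c_3+c_4=1$.

\medskip\noindent\textbf{Example 2 (random graphs).} Let $H$ be an Erd\H os--R\'enyi graph $G(q,d/q)$ with $C\log q\le d\le q$. It can be coupled to contain two independent copies of $G(q,d/(2q))$. With probability tending to one, the first has a Hamilton path \citep{posa}. Let $r$ be the largest integer of the same parity as $q$ with $r^2\le qd/(96\log q)$. Cut the Hamilton path into $r$ paths of odd order, each with at least $q/(4r)$ odd positions. The second copy fails to join the odd positions of two given paths with probability at most $\exp\{-qd/(32r^2)\}\le q^{-3}$. So, with probability tending to one, Assumption~\ref{as:H} holds with $r^2$ within a factor $O(\log q)$ of the number of edges of $H$.

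\section{Conclusions and Discussion}
For the signals that SLS-GLE is designed to leave unshrunk, the restricted eigenvalue can be removed by a different estimator. Under the restrictions of Corollary~\ref{cor}, and as measured by statistical queries and low-degree polynomials, the price is $n\ell\asymp qd\log p$, where $\ell$ is the exponent of the running time.

Three questions remain. We do not know whether the terms $q^2\log q$ and $q^3$ in Theorem~\ref{thm:upper} can be removed. Our hard designs are nearly singular, and we have not determined the tradeoff for a prescribed smallest eigenvalue. Finally, Theorem~\ref{thm:lower} says nothing about graphs with no large odd clique minor, such as bipartite graphs, so we have not determined the sample size for each individual graph.

\appendix
\section*{Appendix}
We use two standard facts. First, a standard Gaussian $a\times b$ matrix with $a\ge b$ has all singular values in $\sqrt a\pm(\sqrt b+t)$, and each side fails with probability at most $e^{-t^2/2}$ \citep{ds}. By a union bound over supports, if $n\ge CqL$ then with probability at least $1-p^{-10}$,
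\begin{equation}\label{eq:se}
\tfrac12\|u\|_\Sigma^2\le\|u\|_n^2\le2\|u\|_\Sigma^2\qquad\text{whenever }\|u\|_0\le2^{15}q .
\end{equation}
Second, for a symmetric $A$ with $\|A\|<1$, let $\Lambda_A$ be the likelihood ratio of $n$ observations from $\mN(0,I+A)$ against $\mN(0,I)$. Gaussian integration gives
\begin{equation}\label{eq:lr}
\Ex_0\Lambda_A\Lambda_{A'}=\det(I-AA')^{-n/2}.
\end{equation}

\subsection*{A. The lower bound}
We spread a negative spike, of the kind used by \citet{kkmr24} and \citet{bdt}, over the graph $H$. Contracting edges by making variables nearly equal is an idea from \citet{kkmr21}. Here the signal must remain exactly aligned, which is the reason for the parity conditions.

Label the vertices of the $a$th path $(a,1),\dots,(a,m_a)$. For $0<\delta<1$, define an invertible change of coordinates by
\begin{equation}\label{eq:w}
w_{a,1}=x_{a,1},\qquad w_{a,i}=\big(x_{a,i}+\sqrt{1-\delta^2}\,x_{a,i-1}\big)/\delta\quad(i\ge2).
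\end{equation}
If $w$ is standard Gaussian, then $x$ has unit variances and its graph is the union of the paths.

\begin{lem}\label{lem:gadget}
For small $\delta$ there is a centered Gaussian vector $x$ with unit variances whose off-diagonal precision entries are positive on the edges of $H$ and zero elsewhere, with the following property. Let $y=\frac12\sum_jx_j+\e$, where $\e$ has variance $(r+2)/(2r+2)$. As $\delta\to0$, the covariance matrix of $(w,y)$ converges to the matrix with unit diagonal in which distinct members of $(w_{1,1},\dots,w_{r,1},-y)$ have covariance $-1/(r+1)$ and all other covariances vanish.
\end{lem}

\begin{proof}
In this proof the constants in $O(\cdot)$ may depend on $H$. The $r\times r$ correlation matrix with off-diagonal entries $-1/(r+1)$ has inverse $(\omega_{ab})=\frac{r+1}{r+2}(I+\frac12\mathbf 1\mathbf 1^\t)$. Let $(a,i_{ab})$ and $(b,i_{ba})$ be the ends of the edge given by Assumption~\ref{as:H}. Put
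\[
Q=\sum_{a}\sum_{i\ge2}w_{a,i}^2+\sum_a\omega_{aa}x_{a,1}^2+2\sum_{a<b}\omega_{ab}x_{a,i_{ab}}x_{b,i_{ba}}+2\delta\sum_{jk\in H}x_jx_k .
\]
As a form in $x$, $Q$ has the required off-diagonal pattern. Inverting \eqref{eq:w} gives $x_{a,i}=(-1)^{i-1}w_{a,1}+O(\delta)\|w\|_2$. Since every $i_{ab}$ is odd,
\[
Q=\sum_a\sum_{i\ge2}w_{a,i}^2+\sum_{a,b}\omega_{ab}w_{a,1}w_{b,1}+O(\delta)\|w\|_2^2 .
\]
Hence $Q$ is positive definite for small $\delta$. Under the density proportional to $e^{-Q/2}$, the covariance of $w$ is within $O(\delta)$ of the claimed limit.

It remains to standardize. Let $s_{a,i}=1+O(\delta)$ be the standard deviation of $x_{a,i}$. We have $x_{a,i}=-\sqrt{1-\delta^2}\,x_{a,i-1}+\delta w_{a,i}$ and $\mathrm{Cov}(x_{a,i-1},w_{a,i})=O(\delta)$. Therefore $s_{a,i}-s_{a,i-1}=O(\delta^2)$. Dividing each $x_{a,i}$ by $s_{a,i}$ preserves the signs of the precision entries. It replaces $w_{a,1}$ by $w_{a,1}/s_{a,1}$, and for $i\ge2$ it replaces $w_{a,i}$ by
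\[
\frac{w_{a,i}}{s_{a,i}}+\frac{\sqrt{1-\delta^2}}{\delta}\Big(\frac1{s_{a,i-1}}-\frac1{s_{a,i}}\Big)x_{a,i-1}=w_{a,i}+O(\delta)\|w\|_2 .
\]
So the limit is unchanged. Since every $m_a$ is odd, $y=\frac12\sum_aw_{a,1}+\e+O(\delta)\|w\|_2$. In the limit, $\mathrm{Cov}(w_{a,1},y)=1/(r+1)$ and $\mathrm{Var}(y)=r/(2r+2)+(r+2)/(2r+2)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypotheses imply $32\le r\le q$ and $1\le\nu\le q^2/1000$.

\emph{The family.} Arrange the predictors into $p_0=\lfloor p/q\rfloor$ copies of each of the $r$ paths, and leave the rest isolated. Apply \eqref{eq:w} on every copy, and put $w_j=x_j$ on the rest. In the null model $(w,y)$ is standard Gaussian. An alternative is indexed by $\tau\in\{1,\dots,p_0\}^r$, which selects one copy of each path. The selected predictors and $y$ follow Lemma~\ref{lem:gadget}. The other predictors are independent of them and keep their null law. All these models are aligned and have the stated graphs.

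The map $x\mapsto w$ is linear and the same in all models. It preserves prediction error and both classes of estimators, so we work in the coordinates $w$. Let $I+A_\tau$ be the covariance of $(w,y)$, $\Sigma_\tau$ that of $w$, and $\beta_\tau$ the regression vector. Let $v_\tau$ equal $r^{-1/2}$ at the first vertices of the selected paths and zero elsewhere.

\emph{Correlations between alternatives.} Let $\tau,\tau'$ be independent and uniform, and let $k$ be the number of places where they agree. Then
\begin{equation}\label{eq:overlap}
P(k\ge j)\le(r/p_0)^j\le p^{-j/2}.
\end{equation}
First replace the $A_\tau$ by their limits as $\delta\to0$, which have norm $r/(r+1)$. The nonzero eigenvalues of $A_\tau A_{\tau'}$ are then those of $F^2$, where $F$ is their common submatrix on $y$ and the $k$ shared first vertices. These eigenvalues are positive, and their sum is $\xi=k(k+1)/(r+1)^2\le2k^2/r^2$.

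Put $\chi(\tau,\tau')=\det(I-A_\tau A_{\tau'})^{-1/2}-1$. Then $0\le\chi\le(1-\xi)^{-1/2}-1$. If $k\le10\ell$, then $\xi\le200\ell^2/r^2\le1/(5\nu)$, and so $\chi\le\xi$. If $k=r$, then $\chi\le\sqrt{r+1}-1$. Thus
\begin{equation}\label{eq:chi}
|\chi(\tau,\tau')|<\frac1{4\nu}\ \text{ if }k\le10\ell,\qquad \chi(\tau,\tau)<q .
\end{equation}

Let $D=\ell L$, and let $\Lambda_\tau^{\le D}$ be the projection of $\Lambda_{A_\tau}$ onto polynomials of degree at most $D$. For $0<z<1$, the Ornstein--Uhlenbeck operator that multiplies degree $i$ by $z^{i/2}$ maps $\Lambda_A$ to $\Lambda_{zA}$. By \eqref{eq:lr}, $\langle\Lambda_\tau^{\le D},\Lambda_{\tau'}^{\le D}\rangle$ is therefore the sum of the Taylor coefficients of $\det(I-zA_\tau A_{\tau'})^{-n/2}$ of orders $j\le D/2$. Expanding the logarithm shows that they are nonnegative and bounded by those of $(1-z\xi)^{-n/2}$. As $D\le n$, the $j$th is at most $(n\xi)^j/j!\le(n\xi D)^j/(2j)!$. Hence
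\[
0\le\langle\Lambda_\tau^{\le D},\Lambda_{\tau'}^{\le D}\rangle\le\exp\sqrt{n\xi D}\le\exp\big(k\sqrt{2nD}/r\big)\le p^{k/4}.
\]
Together with \eqref{eq:overlap} and $v_\tau^\t v_{\tau'}=k/r$, this gives
\begin{equation}\label{eq:ld}
\Ex_0\big(\Ex_\tau\Lambda_\tau^{\le D}\big)^2<1+3p^{-1/4},\qquad \Ex_0\big\|\Ex_\tau v_\tau\Lambda_\tau^{\le D}\big\|_2^2<3p^{-1/4}<1 .
\end{equation}
In the limit, $\lam_{\min}(\Sigma_\tau)=2/(r+1)$ and $v_\tau^\t\beta_\tau=\sqrt r/2$. Since $r\ge32$,
\begin{equation}\label{eq:sep}
v_\tau^\t\beta_\tau>1,\qquad \lam_{\min}(\Sigma_\tau)\,(v_\tau^\t\beta_\tau-1)^2>1/10 .
\end{equation}
Now \eqref{eq:chi}--\eqref{eq:sep} and $\|A_\tau\|<1$ are finitely many strict inequalities, continuous in the $A_\tau$. We fix $\delta>0$ so small that they all hold. This proves (c).

An estimate $f$ has error $\|f\|_2^2$ under the null. Under $\tau$ its error is at least $\lam_{\min}(\Sigma_\tau)(v_\tau^\t\beta_\tau-v_\tau^\t f)^2$, which exceeds $1/10$ if $\|f\|_2\le1$. This gives the test mentioned after the theorem.

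\emph{Part (b).} We may assume $\Ex_0\|f\|_2^2\le1$. By \eqref{eq:ld} and Cauchy--Schwarz, the average over $\tau$ of the mean of $v_\tau^\t f$ under $\tau$ is $\Ex_0\big[f^\t\Ex_\tau v_\tau\Lambda_\tau^{\le D}\big]\le1$. So this mean is at most one for some $\tau$. Jensen's inequality and \eqref{eq:sep} give (b).

\emph{Part (a).} We follow the argument of \citet{fgrvx}. Fix a query with means $m_0$ and $m_\tau$, and with null variance $V_0$. Say that it \emph{catches} $\tau$ if $m_0$ is not a valid answer under $\tau$. In that case $\Delta=|m_\tau-m_0|$ satisfies
\[
0<V_0\le m_0(1-m_0)\le m_\tau(1-m_\tau)+\Delta<2\nu\Delta^2 .
\]
The difference $m_\tau-m_0$ is the null covariance of the query with the one-observation likelihood ratio. By \eqref{eq:lr}, two such ratios have covariance $\chi(\tau,\tau')$. Let $\pi$ be the fraction of indices caught. Average $|m_\tau-m_0|$ over them and apply Cauchy--Schwarz, then \eqref{eq:overlap} and \eqref{eq:chi}:
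\[
\frac{\pi^2}{2\nu}\le\Ex\big[\,|\chi(\tau,\tau')|;\ \tau,\tau'\text{ caught}\,\big]\le\frac{\pi^2}{4\nu}+q\,p^{-5\ell}.
\]
Since $4\nu q\le p$, we get $\pi\le p^{(1-5\ell)/2}\le p^{-\ell-1}$.

Answer each query by $m_0$ whenever this is valid, and fix the random choices of the estimator. For all but a fraction $1/p$ of the $\tau$, no query of the null run catches $\tau$, so the output is the null output $f$. If $\|f\|_2>1$, the estimator errs under the null. Otherwise it errs under all these $\tau$. Under the prior that gives mass $1/2$ to the null and is otherwise uniform, the probability of an error of at least $1/10$ is at least $(1-1/p)/2\ge1/3$.
\end{proof}

\subsection*{B. The upper bound}
The first lemma shows that only correlations along edges need to be controlled. It combines the uniqueness in covariance selection \citep{dempster} with a fixed point argument like that of \citet{rwry}.

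\begin{lem}\label{lem:comp}
Let $R$ be a positive definite block matrix with identity diagonal blocks. Let $G$ be a graph on the blocks such that $(R^{-1})_{ab}=0$ for distinct nonadjacent $a,b$. Put $W_{ab}=\|R_{ab}\|$ on the edges of $G$ and $W_{ab}=0$ otherwise. If $\|W\|\le1/8$, then $R\succeq\frac45I$.
\end{lem}

\begin{proof}
Let $N(M)$ be the operator norm of the matrix $(\|M_{ab}\|)_{a,b}$. This is a submultiplicative norm and $\|M\|\le N(M)$. Let $\Pi$ set the blocks of distinct nonadjacent pairs to zero; it does not increase $N$. On symmetric matrices with $\Pi\Delta=\Delta$, consider the map
\[
\Delta\mapsto-\Pi(R-I)+\Pi\sum_{k\ge2}(-\Delta)^k .
\]
It sends the ball $N(\Delta)\le1/4$ into itself, since $1/8+1/12<1/4$. By Brouwer's theorem it has a fixed point, and $\Omega=I+\Delta\succ0$ then satisfies $\Pi(\Omega^{-1})=\Pi(R)$. Both $\Omega$ and $R^{-1}$ are fixed by $\Pi$. Hence
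\[
0=\tr\{(\Omega-R^{-1})(R-\Omega^{-1})\}=\sum_i(\zeta_i+\zeta_i^{-1}-2),
\]
where $\zeta_i>0$ are the eigenvalues of $R^{1/2}\Omega R^{1/2}$. So all $\zeta_i=1$, and $R^{-1}=\Omega\preceq\frac54I$.
\end{proof}

The next lemma is the source of the tradeoff. When $\|W\|$ is large, it finds seeds that absorb order $1/\mu$ edges each. The choice of level in the proof is borrowed from Marcinkiewicz interpolation and avoids a logarithmic loss. In a graph with degrees $d_a$, write $\vol(U)=\sum_{a\in U}d_a$. Put $c_0=2^{-23}$.

\begin{lem}\label{lem:seed}
Let $W$ be a nonnegative symmetric matrix supported on the edges of a simple graph with at most $q$ vertices. Suppose $W_{ab}^2\le\mu\le c_0/q$ for all $a,b$, and $\|W\|\ge1/16$. Then some nonempty vertex set $K$ satisfies
\[
\vol\Big\{a:\sum_{b\in K}W_{ab}^2\ge\mu\Big\}\ge c_0|K|/\mu .
\]
\end{lem}

\begin{proof}
Choose $U$ to maximize $\|W_{UU}\|-|U|/(32q)$. Then $\gamma=\|W_{UU}\|\ge1/32$. Let $x\ge0$ be a unit eigenvector of $W_{UU}$ with eigenvalue $\gamma$. Deleting coordinate $a$ from $x$ leaves the quadratic form equal to $\gamma(1-2x_a^2)$. By maximality this is at most $\gamma-1/(32q)$. Therefore
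\begin{equation}\label{eq:flat}
\gamma^2x_a^2\ge2^{-11}/q\ge16\mu\qquad(a\in U).
\end{equation}
In particular $x_a>0$ and $d_a\ge1$ on $U$. Choose $t>0$ to maximize $t^{3/2}\vol\{a\in U:x_a\ge t\sqrt{d_a}\}$. Put $z_a=x_a/(t\sqrt{d_a})$ on $U$ and $z_a=0$ elsewhere, and let $V=\vol\{z\ge1\}>0$. Then $\vol\{z\ge s\}\le Vs^{-3/2}$ for all $s>0$. With $\psi(z)=\min(z,z^2)$, it follows that
\begin{equation}\label{eq:psi}
\sum_bd_b\psi(z_b)\le V\Big(\int_0^12s^{-1/2}\,ds+\int_1^\infty s^{-3/2}\,ds\Big)=6V .
\end{equation}
Call $a$ \emph{good} if $z_a\ge1$ and $\sum_{b\sim a}\psi(z_b)\le12d_a$. By \eqref{eq:psi}, the vertices that violate the second condition have volume at most $V/2$. So the good vertices have volume at least $V/2$.

Put each $b$ into $K$ independently with probability $\pi_b=\min\{1,2^{18}\mu d_b\psi(z_b)\}$. Then $\Ex|K|\le6\cdot2^{18}\mu V$. Since $z^2/\psi(z)\le1+\psi(z)$, every $b\in U$ satisfies
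\[
\frac{x_b^2}{\pi_b}\le x_b^2+\frac{t^2\{1+\psi(z_b)\}}{2^{18}\mu}.
\]
Let $h_a=\sum_bW_{ab}^2\pi_b$. For good $a$ we have $t^2d_a\le x_a^2$. Cauchy--Schwarz, \eqref{eq:flat} and $\gamma^2\ge2^{-10}$ give
\[
\gamma^2x_a^2=\Big(\sum_{b\in U}W_{ab}x_b\Big)^2\le h_a\sum_{b\in U,\,b\sim a}\frac{x_b^2}{\pi_b}\le h_a\Big(1+\frac{13x_a^2}{2^{18}\mu}\Big)\le h_a\,\frac{\gamma^2x_a^2}{8\mu}.
\]
Thus $h_a\ge8\mu$. The sum $\sum_{b\in K}W_{ab}^2$ has mean $h_a$ and variance at most $\mu h_a$. By Chebyshev's inequality it is at least $\mu$ with probability at least $1/2$. The volume in the statement therefore has mean at least $V/4>c_0\Ex|K|/\mu$. Some $K$ satisfies the required inequality strictly, and such a $K$ is nonempty.
\end{proof}

\begin{lem}\label{lem:part}
Suppose the hypotheses of Theorem~\ref{thm:upper} hold and no edge leaves $S$; the diagonal of $\Sigma$ may be arbitrary here. With probability at least $1-14p^{-8}$, \eqref{eq:se} holds and Step 1 produces a partition in which $S$ is a union of blocks and
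\begin{equation}\label{eq:good}
\sum_{B\subset S}\|u_B\|_\Sigma^2\le\tfrac54\|u_S\|_\Sigma^2\qquad\text{for all }u .
\end{equation}
\end{lem}

\begin{proof}
\emph{Unlinked sets are weakly correlated.} For disjoint nonempty $A,B\subset S$, put $\rho(A,B)=\|\Sigma_{AA}^{-1/2}\Sigma_{AB}\Sigma_{BB}^{-1/2}\|_F^2$ and $k=|A|+|B|$. Change bases within $A$ and within $B$ so that $\Sigma_{AA}$ and $\Sigma_{BB}$ are identities. Then $X_B=X_A\Sigma_{AB}+\Xi$, where $\Xi$ is independent of $X_A$ and has i.i.d.\ Gaussian rows with covariance at most $I$. With probability at least $1-e^{-t}$, $\|P_A\Xi\|_F\le\sqrt{|A||B|}+\sqrt{2t}$. Under \eqref{eq:se} this gives
\[
\sqrt{2n\tr(P_AP_B)}\ge\|P_AX_B\|_F\ge\sqrt{n\rho(A,B)/2}-\sqrt{|A||B|}-\sqrt{2t}.
\]
There are at most $(2eq/k)^k$ pairs for each $k$. Take $t=k\log(2eq/k)+10L$. Outside an event of probability $(q+1)p^{-10}$, \eqref{eq:se} holds and all unlinked disjoint $A,B\subset S$ satisfy
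\begin{equation}\label{eq:unl}
n\rho(A,B)\le C_1\{|A||B|+k\log(2eq/k)+L\}\le C_1(|A||B|+2q+L)
\end{equation}
for an absolute constant $C_1$. Property \eqref{eq:unl} depends on $X_S$ only.

\emph{The run on $S$ alone.} Assume \eqref{eq:unl}, and apply the operations to the predictors in $S$ only. After each Merge, no two blocks are linked. Let $R$ be obtained from $\Sigma_{SS}$ by whitening each block. Join two blocks when an edge of $\Theta$ joins them. Since $\Sigma_{SS}^{-1}=\Theta_{SS}$, Lemma~\ref{lem:comp} applies, and \eqref{eq:good} follows once $\|W\|\le1/8$.

In case (a), summing the first bound in \eqref{eq:unl} over joined pairs gives $\|W\|_F^2\le C(q^2\log q+EL)/n\le1/64$.

In case (b), call a block \emph{small} if it has at most $L/q$ elements, and \emph{large} otherwise. If $A$ is large, \eqref{eq:unl} is at most $4C_1q|A|$. So the entries of $W$ that involve a large block have sum of squares at most $8C_1q^3/n\le1/256$. It suffices to reach $\|W'\|<1/16$, where $W'$ is the submatrix on the small blocks.

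Put $\mu=10C_1L/n$. The condition on $n$ ensures that $\mu\le c_0/(4q)$ and $4\mu E/c_0\le\ell$. If $B$ is small, then $q\le L$, and \eqref{eq:unl} gives
\begin{equation}\label{eq:small}
\rho(A,B)<\mu/2\qquad\text{for every }A\subset S\setminus B\text{ not linked to }B .
\end{equation}
Suppose $\|W'\|\ge1/16$. Apply Lemma~\ref{lem:seed} to the graph on the small blocks. It gives a set $K$ of blocks such that $\mathcal M=\{a:\sum_{b\in K}W_{ab}^2\ge\mu\}$ has volume at least $c_0|K|/\mu$ in that graph. As volumes are at most $2E$, we have $|K|\le\ell\le\sqrt q$. By \eqref{eq:small}, $\|R_{KK}\|\le1+|K|\sqrt\mu\le2$. Let $U$ be the union of the blocks in $K$. Each block $B_a$ with $a\in\mathcal M\setminus K$ satisfies
\[
\rho(U,B_a)=\tr(R_{aK}R_{KK}^{-1}R_{Ka})\ge\tfrac12\sum_{b\in K}W_{ab}^2\ge\mu/2 ,
\]
so it is linked to $U$. Apply Seed with one predictor from each block of $K$. All blocks of $\mathcal M$ are then united.

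Now count the joined pairs of blocks. Before the union at least $\vol(\mathcal M)/2$ of them involve the united blocks, and afterwards at most $q$ involve the new block. Their number thus drops by at least $c_0|K|/(2\mu)-q\ge c_0|K|/(4\mu)$. It is at most $E$ initially, and Merge never increases it. So if we repeat this step while $\|W'\|\ge1/16$, we stop after at most $4\mu E/c_0\le\ell$ seeds in total. We can choose this seed sequence as a function of $X_S$ and $\Sigma$. In case (a), or if \eqref{eq:unl} fails, take the empty sequence.

\emph{The full run.} Also run Merge on $S^c$ alone. At most $2p$ blocks $B$ occur in that run, and at most $3q$ blocks or unions $U$ occur in the run on $S$. Multiply $X_{S^c}$ on the left by an independent uniform orthogonal matrix. This changes neither the law of $X$ nor the sets that occur in the two runs. So for each such $A\subset S$ and $B\subset S^c$, conditionally on these sets and on $X_S$, the span of $X_B$ is distributed as the span of a standard Gaussian $n\times|B|$ matrix $Z$. With conditional probability at least $1-2p^{-10}$,
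\[
n\tr(P_AP_B)\le\frac{n\|P_AZ\|_F^2}{\lam_{\min}(Z^\t Z)}\le2\big(\sqrt{|A||B|}+\sqrt{20L}\big)^2\le42(|A||B|+L).
\]
Hence no such pair is linked, except with probability $12qp^{-9}$.

On this event, consider the run on all predictors with the chosen seeds. By induction, its partition is always the union of a state of the run on $S$ and a state of the run on $S^c$. Indeed, no link crosses between the two sides, and the first eligible pair overall is also the first on its own side. The full run therefore ends with the same blocks in $S$. The failure probabilities add up to at most $14p^{-8}$.
\end{proof}

\begin{lem}\label{lem:fit}
Let $\mathcal P$ be a partition that depends on $X$ only and has blocks of size at most $q$, and let $J$ be as in \eqref{eq:gl}.
\begin{itemize}
\item[(a)] With probability at least $1-p^{-3}$, $\e^\t Xu/n\le\lam J(u)/2$ for all $u$.
\item[(b)] Under \eqref{eq:se}, if $\|u\|_n^2+\lam J(u)/2\le4\lam\sqrt q\,\|u\|_\Sigma$, then $\|u\|_\Sigma\le32\lam\sqrt q$.
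\end{itemize}
\end{lem}

\begin{proof}
Given $X$, each block satisfies $\|P_B\e\|_2\le\sigma(\sqrt{|B|}+\sqrt{8L})\le4\sigma\sqrt{|B|L}$ with probability at least $1-p^{-4}$. This gives (a).

For (b) we use Maurey's sampling argument. Assume $u\ne0$ and put $k=2^{13}q$. Keep each nonzero $u_B$ independently with probability $\pi_B=\min\{1,k\|u_B\|_n/(\sqrt{|B|}J(u))\}$, and let $z$ be the sum of $u_B/\pi_B$ over the blocks kept. Then
\[
\Ex\|z\|_0\le k,\qquad \Ex\|z-u\|_n^2\le J(u)^2/k,\qquad \Ex\|z-u\|_\Sigma^2\le2J(u)^2/k .
\]
By Markov's inequality, some realization satisfies all three bounds up to a factor of four. Applying \eqref{eq:se} to this $z$ gives $\|u\|_\Sigma\le\sqrt2\|u\|_n+J(u)/(16\sqrt q)$. The hypothesis implies $J(u)\le8\sqrt q\|u\|_\Sigma$. Hence $\|u\|_\Sigma^2\le8\|u\|_n^2\le32\lam\sqrt q\|u\|_\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Delete from $\Theta$ the entries between $S$ and $S^c$, and let $\Sigma'$ be the inverse of the resulting matrix $\Theta'$. The columns of $\Sigma^{1/2}$ are unit vectors, so
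\[
\|\Sigma^{1/2}\Theta'\Sigma^{1/2}-I\|_F\le2\sum_{j\in S,\,k\notin S}|\theta_{jk}|\le\sqrt{L/n}.
\]
Thus $\Sigma\preceq2\Sigma'$. By \eqref{eq:lr}, the likelihood ratio of $X$ under $\Sigma$ against $\Sigma'$ has second moment at most $(1-L/n)^{-n/2}\le p$. Apply Lemma~\ref{lem:part} to $\Sigma'$. By Cauchy--Schwarz, its event fails under the true law with probability at most $(14p^{-7})^{1/2}\le4p^{-3}$.

On this event, let $\beta+u$ be the fit for the partition in Lemma~\ref{lem:part}. First-order optimality and Lemma~\ref{lem:fit}(a) give
\[
\|u\|_n^2\le\e^\t Xu/n+\lam\{J(\beta)-J(\beta+u)\}\le\lam J(u)/2+\lam\{2J(u_S)-J(u)\}.
\]
By \eqref{eq:se} and \eqref{eq:good} for $\Sigma'$, we have $J(u_S)\le\sqrt{5q/2}\,\|u_S\|_{\Sigma'}\le2\sqrt q\|u\|_{\Sigma'}$. Lemma~\ref{lem:fit}(b), applied with $\Sigma'$, now yields $\|u\|_\Sigma\le\sqrt2\|u\|_{\Sigma'}\le C\sigma\sqrt{qL/n}$.

Finally, condition on the first sample, and let $X,\e$ and $\|\cdot\|_n$ refer to the second. There are at most $(2p)^\ell$ fits, and $\ell\le q$. With probability at least $1-2p^{-3}$, all their error vectors $v$ satisfy
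\[
\tfrac12\|v\|_\Sigma^2\le\|v\|_n^2\le2\|v\|_\Sigma^2,\qquad |\e^\t Xv|/n\le s\|v\|_n,\quad s=C\sigma\sqrt{qL/n}.
\]
The selected error $v$ obeys $\|v\|_n^2-2s\|v\|_n\le\|u\|_n^2+2s\|u\|_n$. Hence $\|v\|_n\le\|u\|_n+2s$, which gives the bound. The total failure probability is at most $7p^{-3}\le1/p$.
\end{proof}

\subsection*{C. The comparisons}
\begin{proof}[Proof of Proposition~\ref{prop:sls}]
Since $\theta_{12}>0$, $\beta$ is aligned. Let $S=\{1,2\}$ and $\hat\Sigma=X^\t X/n$. With probability at least $1-1/p$, three things hold: \eqref{eq:se} with $q=2$; $|\hat\Sigma_{jk}|\le C\sqrt{L/n}$ for all $j<k$ other than $(1,2)$; and $\|X_{S^c}^\t z\|_2\ge\sqrt{p-2}\,\|z\|_2/4$ for all $z\in\mathbb R^n$. The connected components of the Glasso estimate are those of the graph $\{|\hat\Sigma_{jk}|>\lam_0\}$ \citep{mh}. So $\hat\Gamma\succeq0$ is supported on $S\times S$.

Let $z=y-X\hat\beta$. The optimality conditions on $S^c$ give $\lam_1\ge\|X_{S^c}^\t z\|_\infty\ge\|z\|_2/4$. Those on $S$ give
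\[
\lam_1\|\hat\beta_S\|_1\le z^\t X\hat\beta_S\le4\lam_1\sqrt{2n}\,\|\hat\beta_S\|_\Sigma .
\]
Suppose $\|\hat\beta-\beta\|_\Sigma\le1/2$. Then $\|\hat\beta_S\|_\Sigma\le3/2$. Also $\hat\beta_1+\hat\beta_2\ge(2\kappa)^{-1/2}$, because $\|u\|_\Sigma^2\ge\kappa(u_1+u_2)^2/2$ for all $u$. Together these give $\sqrt{75n}\le\sqrt{72n}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
No edge leaves the support $S$, so $\Theta_{SS}=\Sigma_{SS}^{-1}$ and $\|u_S\|_\Sigma\le\|u\|_\Sigma$. Put $g_j=\sign(\beta_j)\hat\Sigma_{jj}^{1/2}$. On each edge in $S$,
\[
\theta_{jk}g_jg_k=-|\theta_{jk}|(\hat\Sigma_{jj}\hat\Sigma_{kk})^{1/2}\le\theta_{jk}\hat\Sigma_{jk}.
\]
Under \eqref{eq:se}, therefore, $g^\t\Theta g\le\tr(\Theta_{SS}\hat\Sigma_{SS})\le2q$. Define $J$ by the partition into $S$ and singletons, and let $u=\hat\beta-\beta$. Optimality and Lemma~\ref{lem:fit}(a) give $\|u\|_n^2\le\lam J(u)/2-\lam g^\t u-\lam J(u_{S^c})$. Hence
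\[
\|u\|_n^2+\lam J(u)/2\le\lam J(u_S)+\lam|g^\t u|\le2\sqrt{2q}\,\lam\|u\|_\Sigma ,
\]
and Lemma~\ref{lem:fit}(b) completes the proof.
\end{proof}

\end{document}
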